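# Optimal Evaluation Complexity of Reliability-Based Design with Smooth Limit-State Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for nonconvex design problems with failure probabilities in the cost and constraints. With its order parameter set to $r=2$, it retains the convergence theorem of Royset and Polak: under their assumptions, almost every bounded run returns designs whose accumulation points are stationary. Suppose further that there are $m\ge2$ normal random variables and that the conditional failure probabilities have suitably bounded derivatives up to order $r\ge 2$. Then the algorithm reaches a Fritz John residual $\varepsilon$, with probability at least $2/3$, after

$$O(\varepsilon^{-\alpha}),\qquad \alpha=1+\frac{2m}{m+2r-3},$$

evaluations of derivatives up to order $r-1$. No constraint qualification is needed. For fixed $m$ and $r$, this order is optimal among bounds that do not depend on the number of design variables. The exponent is always below 3, and it is below 2 when $r>(m+3)/2$.

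**Key Words.** Stochastic optimization, failure probability, control variates, evaluation complexity, lower bounds.

## 1. Introduction

In the design of structures under uncertainty, the main expense is usually the repeated evaluation of a mechanical model. We study how many evaluations are needed for the problem

$$(\mathrm P)\qquad \min_{x\in\mathbb R^n}\Big\{c_0(x)+\sum_{k\in K}c_k(x)p_k(x)\ \Big|\ p_k(x)\le\hat p_k,\ k\in K;\ \ f_k(x)\le0,\ k\in J\Big\}.$$

Here $K$ and $J$ are disjoint finite sets of positive integers, and the $c_k$ and $f_k$ are known, continuously differentiable functions. The failure probabilities are $p_k(x)=\Pr\{g_k(x,U)\le0\}$, where $g_k$ is a limit-state function and $U$ is standard normal in $\mathbb R^m$, $m\ge2$.

Royset and Polak (Ref. 1) treat P by sample average approximations of increasing size. Their main result, Theorem 4.5, states that the accumulation points of a bounded run are stationary. It gives no rate. Extensions to system failure and to the estimation of optimality functions appear in Refs. 2–3.

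Rates are known for general expectation constraints under constraint qualifications. References 4–5 obtain order $\varepsilon^{-5}$, up to logarithms. The best bound reported in the recent review in Ref. 6 is $O(\varepsilon^{-3})$, for equality constraints. When the noise is a black box, the exponent 3 cannot be lowered, even without constraints and with higher derivatives (Refs. 7–8).

In problem P, however, the noise has a known law, and the limit-state functions are often smooth in it. Such smoothness is exploited for unconstrained empirical risk minimization in Refs. 9–10, the closest earlier work known to us. Those methods interpolate in the data variable afresh at every gradient step. They therefore need at least as many evaluations as gradient steps, and the standard nonconvex bound on the latter is of order $\varepsilon^{-2}$.

We build polynomial models jointly in the design and the random variables, keep each model for many steps, and track its error by simulation. Theorem 4.2 recovers the conclusion of Ref. 1 for the designs returned by this algorithm, and adds an almost sure rate under smoothness of order $r$. Theorem 4.3 shows that, uniformly in $n$, the worst-case number of evaluations has exact order $\varepsilon^{-\alpha}$, where

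$$\alpha=1+2m/(m+2r-3).\tag{1}$$

Formula (1) connects two known extremes. It tends to the black-box exponent 3 as $m\to\infty$. At $m=1$, where no simulation is needed, it equals the deterministic exponent $r/(r-1)$ of Refs. 11–12.

Several ingredients are known:

- Piecewise polynomial control variates go back to Bakhvalov (Ref. 13), and surrogate control variates are used for design in Ref. 14. Our grading of cells in the Gaussian tail follows Ref. 15.
- The recursive estimator is that of Refs. 16–17.
- The search direction is a normalized variant of the Polak–He direction (Ref. 18).
- The final selection is median elimination (Ref. 19).
- The lower bound adapts the chain functions, random rotations and compression map of Ref. 12, and the smooth gate of Ref. 7. As in Ref. 13, it spreads the unknown information over many small cells.

## 2. Conditional Failure Probabilities

Let $d=m-1$ and write $u=(u^1,\bar u)\in\mathbb R\times\mathbb R^d$. Following Ref. 1, we integrate out the first coordinate. Define

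$$H_k(x,\bar u)=\Pr\{g_k(x,(U^1,\bar u))\le0\},\qquad F=(H_k,\nabla_xH_k)_{k\in K},\qquad P=(p_k,\nabla p_k)_{k\in K}.$$

If $g_k(x,(\cdot,\bar u))$ changes sign at a unique root $h_k(x,\bar u)$, then $H_k=\Phi(\pm h_k)$, where $\Phi$ is the standard normal distribution function.

Fix an integer $r\ge2$. One *evaluation* returns $F$ and its derivatives up to order $r-2$ at one chosen point $(x,\bar u)$. This takes one root per failure mode, and the derivatives of $g_k$ up to order $r-1$ at that root. As in Ref. 1, roots are regarded as exact. For $r=2$, an evaluation is what Ref. 1 computes for one sample point.

Vectors carry the Euclidean norm and derivatives carry the operator norm. We write $a_+=\max\{a,0\}$. The letter $C$ denotes constants that may change between occurrences.

## 3. Regularity of the Failure Probability

The first assumption suffices for convergence.

**Assumption A1.** The map $F$ exists and is continuous. For each bounded $S\subset\mathbb R^n$, the function $e^{-\|\bar u\|^2/8}\|F(x,\bar u)\|$ is bounded on $S\times\mathbb R^d$.

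By dominated convergence, A1 implies that each $p_k$ is continuously differentiable and that $P(x)=E\,F(x,\bar U)$. Put

$$f_0=c_0+\sum_{k\in K}c_kp_k,\qquad f_k=p_k-\hat p_k\ \ (k\in K),\qquad \psi=\max_{k\in K\cup J}f_k,$$

and let $I=\{0\}\cup K\cup J$. The second assumption, which gives rates, refers to a convex set $S\subset\mathbb R^n$ and a constant $L$.

**Assumption A2.**

(i) The map $F$ is $r-1$ times continuously differentiable in $(x,\bar u)$, and $\|D^iF(x,\bar u)\|\le Le^{\|\bar u\|^2/8}$ on $S\times\mathbb R^d$ for $0\le i\le r-1$.

(ii) Each $\nabla f_k$, $k\in I$, is $L$-Lipschitz on $S$.

(iii) On $S$, the vector $(c_k,\nabla c_k)_{k\in K}$ has norm at most $L$. On $\{x\in S\mid\psi(x)\le1\}$, we have $|f_0|\le L$.

**Proposition 3.1.** Let each $g_k$ be continuously differentiable and have, for every $(x,\bar u)$, a unique root $h_k(x,\bar u)$, at which $\partial g_k/\partial u^1\ne0$.

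(i) Suppose that $\nabla_xg_k$ and $(\partial g_k/\partial u^1)^{-1}$ are bounded at the roots when $x$ is bounded. Then A1 holds.

(ii) Suppose that the $g_k$ are of class $C^r$ and the known functions in P are of class $C^2$. Suppose also that, at the roots and for $x$ in a compact convex set $S$, the derivatives of $g_k$ of orders $1,\dots,r$ and $(\partial g_k/\partial u^1)^{-1}$ are bounded by $Ce^{C\|u\|}$. Then A2 holds on $S$ for some $L$.

**Proof.** By the implicit function theorem, $h_k$ is as smooth as $g_k$. Its derivatives are polynomials in the derivatives of $g_k$ and in $(\partial g_k/\partial u^1)^{-1}$. In particular, $\nabla_xh_k=-\nabla_xg_k/(\partial g_k/\partial u^1)$, which gives (i).

In case (ii), the derivatives of $\Phi(\pm h_k)$ of orders $1,\dots,r$ are bounded by

$$C\exp(-h_k^2/2+C|h_k|+C\|\bar u\|)\le C'e^{\|\bar u\|^2/8}.$$

This is A2(i). The other two parts follow by integration and compactness. □

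The hypotheses of part (i) are those imposed on the limit-state functions in Ref. 1 (Assumptions A2 and A4 there).

## 4. Algorithm

The algorithm runs in stages $j=1,2,\dots$. Stage $j$ uses the numbers

$$\mu=4^j,\quad \delta=1/\mu,\quad M=\mu^d,\quad q=\sqrt M,\quad \varepsilon_j=\delta^{r-1}/q,\quad T=1/(\varepsilon_j\delta)=q\mu^r.\tag{2}$$

Both $q$ and $T$ are powers of 2, and (1) gives

$$TM=\varepsilon_j^{-\alpha}.\tag{3}$$

We first construct the local models, then state the algorithm, and finally show that its order is optimal.

### 4.1. Approximation Result

For $\zeta\in\mathbb Z^d$, let $n_\zeta=\lfloor\mu e^{-\|\zeta\|}\rfloor$. If $n_\zeta\ge1$, divide $\zeta+[0,1)^d$ into $n_\zeta^d$ equal cubes, called *cells*. There are at most $M\sum_\zeta e^{-d\|\zeta\|}\le CM$ cells.

Given an *anchor* $y\in\mathbb R^n$, define a model $F_y(x,\bar u)$ as follows. If $\bar u$ lies in a cell with center $\bar u_c$, then $F_y$ is the Taylor polynomial of $F$ of degree $r-2$ about $(y,\bar u_c)$. If $\bar u$ lies in no cell, then $F_y=0$.

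Building $F_y$ takes at most $CM$ evaluations. Its mean $P_y(x)=E\,F_y(x,\bar U)$ is a polynomial in $x$, computable from normal moments over intervals.

Let $\tilde U$ be centered normal in $\mathbb R^d$ with covariance twice the identity, and set

$$w(\bar u)=2^{d/2}e^{-\|\bar u\|^2/4},\qquad R_y=w\,(F-F_y).$$

Since $w$ is the ratio of the densities of $\bar U$ and $\tilde U$,

$$P(x)=P_y(x)+E\,R_y(x,\tilde U).\tag{4}$$

Two numbers measure the precision of stage $j$ on a convex set $S$:

$$a_j'=\varepsilon_j+q^{-1}\sup\|R_y(y,\bar u)\|,$$

$$a_j=a_j'+\sup\|R_y(x,\bar u)-R_y(x',\bar u)\|+\varpi(\varepsilon_j).$$

The suprema are over $\bar u\in\mathbb R^d$, $y\in S$, and points $x,x'\in S$ within distance $\delta$ of $y$ that satisfy $\|x-x'\|\le\delta/q$. The function $\varpi$ is the largest of the moduli of continuity of the $\nabla f_k$, $k\in I$, on $S$.

**Theorem 4.1.**

(i) If A1 holds, $r=2$, and $S$ is compact, then $a_j'=O(1/q)$ and $a_j\to0$.

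(ii) If A2 holds on $S$, then $a'_j\le a_j\le C\varepsilon_j$, where $C$ depends only on $m,r,L$.

**Proof.** (i) By A1, $wF$ is continuous on $S\times\mathbb R^d$ and vanishes at infinity. Hence it is bounded and uniformly continuous. The model $F_y$ does not depend on $x$. Moreover, $wF_y$ is bounded uniformly in $y$ and $j$, because $\|\bar u-\bar u_c\|\le\sqrt d$. Both claims follow.

(ii) Let $\bar u\in\zeta+[0,1)^d$. Put $b=\delta e^{\|\zeta\|}$, and let $\Lambda$ be the supremum of $Le^{\|\cdot\|^2/8}$ over this cube. If $n_\zeta\ge1$, the cells have side at most $2b$, so $(x,\bar u)$ is within distance $Cb$ of $(y,\bar u_c)$. Taylor's theorem gives

$$\|F-F_y\|\le C\Lambda b^{r-1},\qquad \|D_x(F-F_y)\|\le C\Lambda b^{r-2}.\tag{5}$$

If $n_\zeta=0$, then $b>1$ and $F_y=0$, so (5) follows directly from A2(i).

Now $w(\bar u)\Lambda e^{(r-1)\|\zeta\|}\le C$ uniformly in $\zeta$. Therefore $\|R_y\|\le C\delta^{r-1}$ and $\|D_xR_y\|\le C\delta^{r-2}$. The claim follows from (2) and $\varpi(\varepsilon_j)\le L\varepsilon_j$. □

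### 4.2. Implementable Algorithm

Fix $\gamma>0$. Let $\sigma_0=\gamma\psi_+$, and let $\sigma_k=\psi_+-f_k\ge0$ for $k\in K\cup J$. With $\Sigma$ the unit simplex in $\mathbb R^I$, define the Fritz John residual

$$\chi(x)=\min_{\nu\in\Sigma}\Big\{\sum_{k\in I}\nu^k\sigma_k(x)+\Big\|\sum_{k\in I}\nu^k\nabla f_k(x)\Big\|\Big\}.\tag{6a}$$

It is continuous, and the minimax theorem gives

$$\chi(x)=\max_{\|v\|\le1}\ \min_{k\in I}\{\sigma_k(x)-\langle\nabla f_k(x),v\rangle\}.\tag{6b}$$

The optimality function $\theta$ of Ref. 1 is the negative of (6a) with the norm replaced by a positive multiple of its square. Hence $\theta$ and $\chi$ have the same zeros, which we call *stationary points*, and $|\theta|\le\chi+C\chi^2$. A feasible stationary point is a Fritz John point. An infeasible one is stationary for $\psi$.

In the algorithm, all draws of $\tilde U$ are fresh and independent. Ties are broken by a fixed measurable rule.

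**Algorithm 4.1.**

*Parameters.* $r\ge2$, $\gamma>0$.

*Data.* $x_0^*\in\mathbb R^n$.

*Step 0.* Set $j=1$.

*Step 1.* Set $x=x^*_{j-1}$. For $t=1,\dots,T$, perform the following *epoch*.

(a) Set $y=x$ and build $F_y$. Let $Z$ be the average of $R_y(y,\tilde U)$ over $M$ draws.

(b) Make $q$ blocks of $\mu^{r-2}$ moves each. In one move, solve (6b) with $P_y(x)+Z$ substituted for $P(x)$, obtaining a value $\hat\chi$ and a maximizer $v$. Record $(x,\hat\chi)$, and replace $x$ by $x+\varepsilon_jv$.

After each block except the last, add to $Z$ the average of $R_y(x,\tilde U)-R_y(x',\tilde U)$ over $q$ draws, where $x'$ is the point at which the block began.

(c) Let the candidate $z_t$ be the point recorded in this epoch with the least $\hat\chi$.

*Step 2.* For $\ell=1,\dots,\log_2T$, do the following. At each surviving candidate $z$, estimate $P(z)$ by $P_z(z)$ plus the average of $R_z(z,\tilde U)$ over $\ell^4M$ draws. Compute the resulting estimate of $\chi(z)$. Keep the half of the candidates with the smallest estimates.

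*Step 3.* Return the last survivor as $x_j^*$. Increase $j$ by one and repeat from Step 1.

A block travels a distance of at most $\delta/q$, and an epoch at most $\delta$. The moves themselves use no evaluations. An epoch uses between $M$ and $CM$ evaluations, and Step 2 uses at most $\sum_\ell T2^{1-\ell}(C+\ell^4)M\le CTM$. By (3), the total number $W_j$ of evaluations in stages $1,\dots,j$ satisfies

$$\varepsilon_j^{-\alpha}\le W_j\le C\varepsilon_j^{-\alpha},\tag{7}$$

with $C$ depending only on $m$ and $r$. We call the points visited in Step 1 the *path*.

**Proposition 4.1.** Let A1 hold, and let A2(iii) hold on a convex set $S$. Suppose that stage $j$ starts at a point of $S$ where $\psi\le L$. There is a constant $C$, depending only on $m,r,\gamma,L$, such that if $a_j\le1/C$, then for every $\lambda\ge1$,

$$\Pr\big\{\text{the path of stage } j \text{ stays in }S\ \text{ and }\ \chi(x_j^*)>C(a_j+a_j'\sqrt\lambda)\big\}\le4e^{-\lambda}+e^{-\mu}.$$

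**Proof.** See Section 7. □

**Theorem 4.2.** Let A1 hold and let $S$ be compact and convex. The following statements hold almost surely on the event that the path of Algorithm 4.1 stays in $S$.

(i) If $r=2$, then $\chi(x_j^*)\to0$. Thus $\theta(\hat x)=0$ at every accumulation point $\hat x$ of $\{x_j^*\}$.

(ii) If $r\ge2$ and A2 holds on $S$, then

$$\chi(x_j^*)=O\big(W_j^{-1/\alpha}\sqrt{\log\log W_j}\big).$$

**Proof.** By compactness, we can take $L$ so large that A2(iii) holds and $\psi\le L$ on $S$. Apply Proposition 4.1, conditionally on the earlier stages, with $\lambda=2\log(j+1)$. Theorem 4.1 shows that it applies for all large $j$, and the exceptional probabilities are summable. By the Borel–Cantelli lemma,

$$\chi(x_j^*)=O\big(a_j+a_j'\sqrt{\log(j+1)}\big).$$

Both statements now follow from Theorem 4.1 and (7). □

Letting $S$ range over the balls of integer radius extends part (i) to all bounded runs. Note that the theorem concerns the returned designs $x_j^*$, and makes no claim about intermediate points of the path.

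**Corollary 4.1.** In Theorem 4.2(ii), suppose also that

$$0\notin\operatorname{conv}\{\nabla f_k(x)\mid k\in K\cup J,\ f_k(x)=\psi(x)_+\}\qquad\text{for all }x\in S.$$

Then, for large $j$, there are uniformly bounded multipliers $\pi^k\ge0$ for which the Karush–Kuhn–Tucker residual

$$\psi_++\sum_{k\ne0}\pi^k|f_k|+\Big\|\nabla f_0+\sum_{k\ne0}\pi^k\nabla f_k\Big\|$$

at $x_j^*$ obeys the same rate.

**Proof.** The minimand in (6a) is positive on $S\times\{\nu\in\Sigma\mid\nu^0=0\}$. By compactness, there is a $c>0$ such that it is at least $c$ whenever $\nu^0\le c$. So once $\chi(x_j^*)<c$, a minimizer has $\nu^0>c$. Take $\pi^k=\nu^k/\nu^0$ and use $|f_k|\le\sigma_k+\psi_+$. □

For a fixed problem, higher derivatives have to exist but need not be computed.

**Corollary 4.2.** Let A2 hold on a convex neighborhood of $S$. Replace each Taylor polynomial by the polynomial of total degree at most $r-2$ that interpolates $F$ at the points $(y,\bar u_c)+\delta\kappa/r$, where $\kappa$ ranges over the multi-indices with $|\kappa|\le r-2$. Then Theorem 4.2(ii) holds with $W_j$ counting values of $F$ only, and with constants depending also on $n$.

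**Proof.** These points are unisolvent, and their number does not depend on $j$. For large $j$, their design components lie in the given neighborhood. The difference between the interpolant and the Taylor polynomial interpolates the Taylor remainder. It is therefore a polynomial of degree at most $r-2$ in $(x-y,\bar u-\bar u_c)/\delta$, with coefficients bounded by $C\Lambda\delta^{r-1}$, where $\Lambda$ is now taken over the unit neighborhood of the cube. Since $b\ge\delta$, the bounds (5) persist. Proposition 4.1 uses the model only through (4), $a_j$ and $a_j'$. □

### 4.3. Optimality of the Exponent

Let $\mathcal P(m,r,L)$ be the class of problems P, with any $n$, $K$ and $J$, that satisfy A2 on $S=\mathbb R^n$ and have $\psi(0)\le L$.

We allow every randomized algorithm that is given the known functions in P and learns about the $H_k$ through adaptively chosen evaluations. Let $W^*(\varepsilon)$ be the least number of evaluations with which such an algorithm returns, for every problem in the class, a point satisfying $\chi\le\varepsilon$ with probability at least $2/3$.

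**Proposition 4.2.** There is a $c>0$, depending only on $m$ and $r$, with the following property. For every $j$ and every algorithm that uses fewer than $\varepsilon_j^{-\alpha}/256$ evaluations, there is a problem in $\mathcal P(m,r,3)$ on which the output satisfies $\chi\ge c\,\varepsilon_j$ with probability at least $1/2$. This holds even if evaluations return derivatives of all orders. The problem satisfies the hypotheses of Proposition 3.1(i), and its dimension $n$ is polynomially bounded in $1/\varepsilon_j$.

**Proof.** See Section 7. □

**Theorem 4.3.** Let $m\ge2$, $r\ge2$ and $L\ge3$. There are positive constants $c,C,\bar\varepsilon$, depending only on $m,r,\gamma,L$, such that

$$c\,\varepsilon^{-\alpha}\le W^*(\varepsilon)\le C\varepsilon^{-\alpha}\qquad\text{for }0<\varepsilon\le\bar\varepsilon.$$

The upper bound is attained by a single stage of Algorithm 4.1.

**Proof.** Run stage $j$ from the origin. Theorem 4.1(ii) and Proposition 4.1, with $S=\mathbb R^n$ and $\lambda=3$, show that for large $j$ the output satisfies $\chi\le C\varepsilon_j$ with probability at least $1-4e^{-3}-e^{-4}>2/3$. Take the least $j$ with $C\varepsilon_j\le\varepsilon$ and use (7).

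For the lower bound, apply Proposition 4.2 with the largest $j$ such that $c\,\varepsilon_j>\varepsilon$. In both cases $\varepsilon_j$ is comparable to $\varepsilon$, because $\varepsilon_j/\varepsilon_{j+1}=2^{m+2r-3}$. □

## 5. Example

We check the assumptions for the short column in Section 5 of Ref. 1. The design consists of the side lengths $x=(b,h)$. There are $m=4$ independent lognormal variables: two moments $m_1,m_2$, an axial force $p_a$, and a yield strength $y$. Failure occurs when

$$m_1\ge\varrho(x,\bar u):=\frac{bh^2y}{4}-\frac{hm_2}{b}-\frac{p_a^2}{4by}.$$

Thus $H=\bar G\circ\varrho$, where $\bar G$ is the survival function of $m_1$. This formula remains valid when $\varrho\le0$, in which case the limit-state equation has no root.

The function $\bar G$ is infinitely differentiable on $\mathbb R$, and each of its derivatives is bounded. The variables $m_2,p_a,y$ are exponentials of affine functions of $\bar u$. So, on any compact convex set $S$ in the open positive quadrant, each derivative of $H$ is bounded by $Ce^{C\|\bar u\|}$.

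Hence A2 holds on $S$ for every $r$. After the data are extended smoothly outside a neighborhood of $S$, Theorem 4.2 and Corollary 4.2 apply to runs that stay in $S$, with $\alpha=1+8/(2r+1)$. Table 1 lists these proved exponents. We report no numerical experiments.

**Table 1.** Work exponents for the column.

| $r$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $\alpha$ | 13/5 | 15/7 | 17/9 | 25/17 |

## 6. Conclusions

For conditional failure probabilities that are smooth in the sense of A2, the number of evaluations needed to reach a Fritz John residual $\varepsilon$, uniformly in the design dimension, has exact order $\varepsilon^{-1-2m/(m+2r-3)}$. When $r>(m+3)/2$, the whole optimization takes asymptotically fewer evaluations than a single Monte Carlo estimate of accuracy $\varepsilon$.

The result counts evaluations, not arithmetic. A stage also solves $O(\varepsilon_j^{-2})$ convex subproblems that do not call the mechanical model. The constants may grow rapidly with $m$ and $r$, and the accuracy is absolute rather than relative to $\hat p_k$. The lower bound lets $n$ grow, so better rates for a fixed small $n$ are not excluded.

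## 7. Appendix: Proofs

We say that a nonnegative random variable $X$ has *scale* $a$ if $E\exp(X^2/a^2)\le2$. The least scale is an Orlicz norm, so scales are subadditive.

We use Theorem 3.5 of Ref. 20. If a Hilbert space martingale starts at zero and its increments are bounded in norm by constants $b_i$, then its maximal norm exceeds $s$ with probability at most $2\exp(-s^2/(2B^2))$, where $B^2=\sum b_i^2$. Integrating this tail shows that the maximal norm has scale $\sqrt6B$.

**Proof of Proposition 4.1.**

*(a) Errors within an epoch.* Suppose that an estimate of $P(x)$, $x\in S$, has error at most $e$. Then each expression $\sigma_k-\langle\nabla f_k,v\rangle$ with $\|v\|\le1$ is estimated within $(\gamma+L+3)e$, and so is $\chi(x)$.

Let $e_t$ be the largest error in these expressions at the points recorded in epoch $t$ before the path first leaves $S$. Set $e_t=0$ if there are no such points.

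Condition on the history before epoch $t$. At the first point $x'$ of each block, $Z-E\,R_y(x',\tilde U)$ is a partial sum of a martingale with one increment per draw. We stop this martingale when the path leaves $S$.

The first $M$ increments are bounded by $2qa_j'/M$. There are at most $q^2$ others, each bounded by $2a_j/q$. Hence $B^2\le8a_j^2$. Within a block, $E\,R_y(x,\tilde U)$ changes by at most $a_j$. By (4), $e_t$ therefore has conditional scale $b=C_1a_j$ for some constant $C_1\ge1$.

*(b) Accumulated errors.* Since $s\le s^2+1/4$, the conditional mean of $\exp(e_t/b)$ is at most $2\exp(1/4)<\exp(1)$. There are at most $T^2$ sets $\mathcal T$ of consecutive epochs. By Markov's inequality, with probability at least $1-e^{-\mu}$, all of them satisfy

$$\sum_{t\in\mathcal T}e_t\le b\,(|\mathcal T|+2\log T+\mu).\tag{8}$$

Assume that (8) holds and that the path stays in $S$. Write the path as $x_0,\dots,x_N$, where $N=T\delta/\varepsilon_j=\varepsilon_j^{-2}$, and let $t(s)$ be the epoch of move $s$.

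Each epoch has $\delta/\varepsilon_j$ moves, so the moves $l,\dots,i-1$ meet at most $(i-l)\varepsilon_j/\delta+2$ epochs. By (2), $\delta(2+2\log T+\mu)\le C_2$, where $C_2$ depends only on $m$ and $r$. Hence

$$\varepsilon_j\sum_{s=l}^{i-1}e_{t(s)}\le b\,[\varepsilon_j(i-l)+C_2],\qquad 0\le l\le i\le N.\tag{9}$$

*(c) Some candidate is nearly stationary.* Let $\chi_*=\min_t\chi(z_t)$. Every value $\hat\chi$ recorded in epoch $t$ is at least $\chi_*-e_t$. So the direction $v$ of move $s$ satisfies

$$\langle\nabla f_k(x_s),v\rangle\le\sigma_k(x_s)-\chi_*+2e_{t(s)},\qquad k\in I.$$

Put $\Delta_s=\chi_*-b-2e_{t(s)}$. Since $\varpi(\varepsilon_j)\le b$,

$$f_k(x_{s+1})\le f_k(x_s)+\varepsilon_j\sigma_k(x_s)-\varepsilon_j\Delta_s.$$

For $k\ne0$, we have $f_k+\varepsilon_j\sigma_k=(1-\varepsilon_j)f_k+\varepsilon_j\psi_+\le\psi_+$. Therefore

$$\psi(x_{s+1})\le\psi(x_s)_+-\varepsilon_j\Delta_s,\tag{10a}$$

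$$f_0(x_{s+1})\le f_0(x_s)+\varepsilon_j\gamma\psi(x_s)_+-\varepsilon_j\Delta_s.\tag{10b}$$

With $\Delta=\chi_*-3b$, inequality (9) gives

$$\varepsilon_j\sum_{s=l}^{i-1}\Delta_s\ge\Delta\,\varepsilon_j(i-l)-2C_2b.\tag{11}$$

Suppose that $\Delta>2L\varepsilon_j$. Sum (10a) from the last feasible point before $x_i$, or from $x_0$ if there is none. By (11),

$$\psi(x_i)_+\le(L-\Delta\,\varepsilon_ji)_++2C_2b.$$

For $i\ge N/2$, the first term vanishes. The second is at most 1 when $a_j\le1/(2C_1C_2)$. Now sum (10b) over the second half of the path, and use (11) and A2(iii):

$$-2L\le f_0(x_N)-f_0(x_{N/2})\le\frac{2\gamma C_2b-\Delta}{2\varepsilon_j}+1.$$

Thus $\Delta\le2\gamma C_2b+(4L+2)\varepsilon_j$. This bound also holds if $\Delta\le2L\varepsilon_j$. Since $\varepsilon_j\le a_j$, we conclude that $\chi_*\le Ca_j$.

*(d) Selection.* Condition on a path in $S$ and on the rounds of Step 2 before round $\ell$. For an estimate in round $\ell$, we have $B^2\le4(a_j')^2/\ell^4$. Hence the error in each estimate of $\chi$ has scale $C_3a_j'/\ell^2$.

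Call an estimate *poor* if its error exceeds

$$s_\ell=C_3a_j'\ell^{-2}\sqrt{\ell+\lambda}.$$

Each estimate is poor with probability at most $2e^{-\ell-\lambda}$. Fix a candidate with the least true $\chi$ among those entering the round. By Markov's inequality, except with probability $6e^{-\ell-\lambda}$, its estimate is not poor and fewer than half of all the estimates are poor.

In that case, either this candidate survives, or some survivor has an estimate that is no larger and is not poor. So the least true $\chi$ increases by at most $2s_\ell$ in the round. Finally,

$$\sum_\ell2s_\ell\le Ca_j'\sqrt\lambda,\qquad\sum_\ell6e^{-\ell-\lambda}\le4e^{-\lambda}.$$

Together with (b) and (c), this proves the proposition. □

**Proof of Proposition 4.2.** We use the numbers in (2). All constants depend only on $m$ and $r$.

*(a) Construction.* Let $n_0=M+512T^2M^3$ and $n=Tn_0$. Write $z=\mu x=(z_1,\dots,z_T)$ with $z_i\in\mathbb R^{n_0}$. For each *level* $i$, let $\xi_{i1},\dots,\xi_{iM}$ be orthonormal vectors in $\mathbb R^{n_0}$. Then $\omega_i=q^{-1}\sum_c\xi_{ic}$ is a unit vector.

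Divide $[0,1]^d$ into $M$ cubes of side $\delta$. By translating and scaling one bump function, choose smooth functions $\beta_c$, supported in the interiors of the respective cubes, such that

$$E\,\beta_c(\bar U)=1/M,\qquad\|D^l\beta_c\|\le C\mu^l\quad(0\le l\le r).$$

This is possible because the normal density lies between two positive constants on $[0,1]^d$.

Let $A$ be a smooth nondecreasing function that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Put $\rho(z_i)=z_i/\sqrt{1+\|z_i\|^2}$ and $Y_0=1$. For $1\le i\le T$, define

$$Y_i=\langle\omega_i,\rho(z_i)\rangle,\qquad \tilde Y_i=q\sum_c\beta_c(\bar u)\langle\xi_{ic},\rho(z_i)\rangle,$$

$$\Theta_i=\sum_{l\ge i}A(2Y_l)^2,\qquad\Gamma_i=A(Y_{i-1})\,[1-A(\Theta_i)].$$

Next, let

$$Q(z)=-\sum_{i=1}^TA(Y_{i-1})(1+Y_i),\qquad G(z,\bar u)=Q(z)+\sum_{i=1}^T\Gamma_i\,(Y_i-\tilde Y_i).$$

The mean of $\tilde Y_i$ over $\bar U$ is $Y_i$, so the mean of $G$ is $Q$.

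For a small constant $\eta\in(0,1/4]$, set $\tau=\eta/T$, so that $\tau\mu=\eta\varepsilon_j$. The problem has $K=\{1\}$, $J=\{2\}$, and

$$H_1(x,\bar u)=\tfrac12+\tau G(\mu x,\bar u),\qquad g_1(x,u)=u^1-\Phi^{-1}(H_1(x,\bar u)),$$

$$c_0=\tau\|z\|^2/8,\qquad c_1=1,\qquad\hat p_1=7/8,\qquad f_2=c_0-1.$$

The known functions do not depend on the vectors $\xi_{ic}$.

*(b) The problem belongs to the class.* The derivatives of $\rho$ up to order $r$ are bounded independently of $n_0$, because directional derivatives can be computed in a two-dimensional subspace. Each term of $Q$ involves at most two adjacent blocks. Hence

$$|Q|\le2T,\qquad\|\nabla Q\|\le C\sqrt T,\qquad\|D^lQ\|\le C\quad(2\le l\le r).\tag{12}$$

The last bound uses $\sum_i\|v_i\|^l\le\|v\|^l$ for $l\ge2$.

In the same way, $\|D^l\Theta_i\|\le C$ for $2\le l\le r$. Orthogonality of the blocks gives $\|\nabla\Theta_i\|^2\le C\Theta_i$. Since $\Gamma_i$ vanishes where $\Theta_i\ge1/2$, its derivatives up to order $r$ are bounded by $C$.

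Moreover, $\Gamma_i$ and all its derivatives vanish outside the set

$$\{Y_{i-1}>1/4,\ \ Y_l<1/4\text{ for all }l\ge i\}.$$

These sets are disjoint for different $i$, and the supports of the $\beta_c$ are disjoint. So the derivatives of $G-Q$ of order $l\le r$ with respect to $(x,\bar u)$ are bounded by $Cq\mu^l$.

Recall that $T=q\mu^r\ge\mu^2$. With (12), it follows that $H_1-1/2$ and its derivatives up to order $r$ are bounded by $C\eta$. Also,

$$\|\nabla^2c_0\|\le\eta/4,\qquad\|\nabla c_0\|^2\le\eta c_0/2.$$

For small $\eta$, we thus have $1/4\le H_1\le3/4$ and $\|\nabla p_1\|\le1/16$, and A2(i)–(ii) hold with $L=3$. The origin is feasible, and $\psi\le1$ implies $0\le f_0\le3$. So the problem lies in $\mathcal P(m,r,3)$. Since $\partial g_1/\partial u^1=1$ and $\nabla_xg_1$ is bounded, the hypotheses of Proposition 3.1(i) hold.

*(c) If $Y_T<1/2$, then $\chi(x)\ge\eta\varepsilon_j/10$.* We have $\nabla f_0=\eta\varepsilon_j(\nabla Q+z/4)$. Let $i$ be the first index with $Y_i<1/2$. Then $A(Y_{i-1})=1$, and block $i$ of $\nabla Q+z/4$ equals

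$$z_i/4-\kappa\,D\rho(z_i)\,\omega_i,\qquad\kappa=1+A'(Y_i)(1+Y_{i+1})\ge1,\tag{13}$$

with $\kappa=1$ if $i=T$. Let $s=\sqrt{1+\|z_i\|^2}$. The symmetric matrix $D\rho(z_i)$ has eigenvalue $s^{-3}$ along $z_i$, and $s^{-1}$ on the orthogonal complement.

If $\|z_i\|\le1$, the norm of (13) is at least $2^{-3/2}-1/4>1/10$.

If $\|z_i\|>1$, let $\phi\in[0,\pi]$ be the angle between $z_i$ and $\omega_i$. Since $Y_i<1/2$, we have $\cos\phi<1/\sqrt2$, and hence $\cos\phi\le\sin\phi$. The component of (13) orthogonal to $z_i$ has length $t=\kappa s^{-1}\sin\phi$. The component along $z_i$ is

$$\|z_i\|/4-\kappa s^{-3}\cos\phi\ge1/4-t.$$

So the norm of (13) is at least $1/8$. In both cases, $\|\nabla f_0\|\ge\eta\varepsilon_j/10$.

We now use (6b). For every unit vector $v$, the term $k=1$ is at least $1/8-1/16=1/16$. The choice of $v$ depends on $c_0$.

- If $c_0\le1/2$, take $v=-\nabla f_0/\|\nabla f_0\|$. The term $k=0$ is at least $\eta\varepsilon_j/10$, and the term $k=2$ is at least $1/2-1/4$.
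- If $c_0>1/2$, take $v=-x/\|x\|$. For small $\eta$, (12) gives $\|z\|/4>\sqrt{T/\eta}/2\ge\|\nabla Q\|+1$. So the terms $k=0$ and $k=2$ are both at least $\eta\varepsilon_j$.

This proves the claim.

*(d) Few evaluations leave $Y_T$ small.* Choose the frames $(\xi_{ic})_{c\le M}$ independently and uniformly at random. Fix the random seed of the algorithm. An evaluation of $g_1$ is determined by the corresponding evaluation of $H_1$, so it suffices to consider the latter.

We disclose the vectors gradually, starting at level 1 with none disclosed. At any time, all levels below the current level $i$ are disclosed, together with fewer than $M/256$ vectors of level $i$. At a query $(x,\bar u)$, we disclose $\xi_{ic}$, where $c$ indexes a cube containing $\bar u$, or $c=1$ if there is none. Once at least $M/256$ vectors of level $i$ are disclosed, we disclose the rest of that level and pass to the next. With fewer than $TM/256$ queries, level $T$ is never completed.

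Call a query, or the output, *regular* if

$$|\langle\xi_{lc},\rho(z_l)\rangle|<1/(16q)$$

for every vector $\xi_{lc}$ that is undisclosed when the point is chosen.

At a regular point, $Y_l<1/8$ for all $l\ge i$. Indeed, the undisclosed vectors contribute at most $M/(16q^2)=1/16$. By orthonormality and $\|\rho\|\le1$, the disclosed vectors contribute less than $q^{-1}\sqrt{M/256}=1/16$.

Therefore $A(Y_l)=A(2Y_l)=0$ for all $l\ge i$ in a neighborhood of a regular query. In this neighborhood, the terms of $G$ with index above $i$ vanish, and those with index below $i$ involve only completed levels. The two terms with index $i$ add up to

$$-A(Y_{i-1})\big[1+q\beta_c(\bar u)\langle\xi_{ic},\rho(z_i)\rangle\big].$$

This gives a reduced formula for $G$ near the query that uses only the vectors disclosed up to and including that query.

Consider an auxiliary run in which every query, regular or not, is answered by the reduced formula. In this run, each query and the output are functions of the vectors disclosed earlier. Conditionally on those vectors, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $n_0-M$. By Chebyshev's inequality, it violates regularity with probability at most $256M/(n_0-M)$.

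There are $TM$ vectors and at most $TM$ points, counting the output. Hence all points are regular with probability at least

$$1-256M(TM)^2/(n_0-M)=1/2.$$

On this event, the auxiliary and true runs coincide by induction, and the output has $Y_T<1/8$. By part (c), it satisfies $\chi\ge\eta\varepsilon_j/10$.

Averaging over the seed and applying Fubini's theorem, we obtain fixed frames for which this inequality holds with probability at least $1/2$. Since $TM=\varepsilon_j^{-\alpha}$, the proposition follows with $c=\eta/10$. □
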